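\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\St}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathbf i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[The real-structured distance to defectivity]{The real-structured distance to defectivity: nearest matrices and global computation in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

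\subjclass[2020]{15A18, 65K05, 68Q25}
\keywords{Distance to defectivity, Wilkinson problem, real perturbations, structured pseudospectrum.}

\begin{abstract}
Let $A$ be a real matrix with simple spectrum and let $w_\R(A)$ be its Frobenius distance from the real defective matrices. Butt\`a, Guglielmi, Manetta and Noschese obtain upper bounds for $w_\R(A)$ by a local method, based on a rank-four flow and a square-root law. We solve the problem globally. For rational $A$, the distance and a nearest defective matrix can be computed exactly in polynomial time. A nearest matrix differs from $A$ by a matrix of rank at most two, and its multiple eigenvalue has one of five Jordan types, all of which occur. For almost every $A$, the squared distance is the least critical value of a quadratic function on three explicit hypersurfaces in at most eight variables, and we find the exact rate at which the worst eigenvalue condition number blows up. From order three on, the square-root law fails on a set of positive measure. For sparsity patterns with $q\times q$ blocks, the decision problem with input length $\tau$ is solved in time $\tau^{O(q)}$; the order of this exponent is optimal under the exponential time hypothesis.
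\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\K^{n\times n}$, with $n\ge2$ and $\K=\R$ or $\C$, have $n$ distinct eigenvalues. Wilkinson's problem asks for
\[
w_\K(A)=\inf\{\|E\| : E\in\K^{n\times n},\ A+E\text{ is defective}\},
\]
where $\|\cdot\|$ always denotes the Frobenius norm. Two related objects are the pseudospectrum $\Lambda^\K_\eps(A)$, which collects the eigenvalues of $A+E$ for $E\in\K^{n\times n}$ with $\|E\|\le\eps$, and the function
\begin{equation}\label{eq:r}
r(\eps)=\min |y^Hx| .
\end{equation}
This minimum runs over the same matrices $E$ and over unit right and left eigenvectors $x,y$ of $A+E$ for a common eigenvalue. Thus $1/r(\eps)$ is the worst eigenvalue condition number \cite{Wil} within distance $\eps$ of $A$.

The complex problem is well understood. Malyshev \cite{Mal} gave a singular value formula, and Lippert and Edelman \cite{LE} related the distance to critical points of the singular values of $A-zI$. By the work of Alam and Bora \cite{AB} and of Alam, Bora, Byers and Overton \cite{ABBO}, $w_\C(A)$ is attained and equals the level at which two components of $\Lambda_\eps^\C(A)$ first meet.

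The real problem was studied by Butt\`a, Guglielmi, Manetta and Noschese \cite{BGMN}, whose main result is a two-level method. At the inner level, \eqref{eq:r} is minimized by a gradient system whose stationary points have rank at most four \cite[Section 6]{BGMN}. At the outer level, a zero of $r$ is located by means of a square-root law, derived for complex perturbations and expected to be generic for real ones \cite[Section 7]{BGMN}. The method is local and yields upper bounds for $w_\R(A)$.

Later optimization methods for structured versions of the problem \cite{NNP,LSS} are local as well; see the survey by Noferini and Poloni \cite{NP26}. That survey also shows, under a differentiability hypothesis on the norm, that a nearest matrix with a multiple eigenvalue is defective \cite[Corollary 8.10]{NP26}. Uteshev, Kalinina and Goncharova \cite{UKG} derive an algebraic equation for the real distance when the optimal perturbation has rank one. They give an example in which the nearest matrix has instead two conjugate double eigenvalues. They leave open how to treat that case and whether it has probability zero.

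Our purpose is to replace the upper bounds of \cite{BGMN} by the distance itself. The main result, Theorem \ref{th:alg}, states that for every rational $A$ with simple spectrum, $w_\R(A)$ and a nearest real defective matrix can be computed exactly in polynomial time, and that the inner problem \eqref{eq:r} can be solved globally to any number of digits in polynomial time. To our knowledge no such guarantee was known. The proof reduces both problems to a bounded number of quadratic forms and applies a theorem of Grigoriev and Pasechnik \cite{GP}. This is a complexity result: we do not estimate the exponent, and we do not claim that the algorithm competes in speed with local methods.

The remaining results describe the solution. In Section \ref{sec:class} we determine all nearest matrices. The optimal perturbation has rank at most two, and both triple eigenvalues ($n\ge3$) and conjugate double eigenvalues ($n\ge4$) occur for open sets of data. Section \ref{sec:formula} gives a formula for $w_\R(A)$, valid for almost every $A$, which supplies the cases missing from \cite{UKG}. In Section \ref{sec:rate} we show that, for almost every $A$, the function $r$ vanishes either like a square root or linearly, and we compute the constants. Section \ref{sec:alg} contains the algorithm. The examples of Section \ref{sec:ex} show in particular that the coalescence theorem of \cite{AB,ABBO} fails for real perturbations by an unbounded factor. Section \ref{sec:pat} gives matching upper and conditional lower complexity bounds for the sparsity patterns of \cite[Section 10]{BGMN}. Until that section, $\K=\R$.

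\section{The nearest real defective matrices}\label{sec:class}

Let $\D$ be the closed set of real $n\times n$ matrices with a multiple eigenvalue. We write $J_k$ for the upper triangular nilpotent Jordan block of order $k$.

Let $\lambda$ be an eigenvalue of $B\in\D$ of algebraic multiplicity $k\ge2$, let $\Pi$ be its spectral projector, and put $N=(B-\lambda I)\Pi$. For small real $\Delta$, the matrix $B+\Delta$ has a cluster of $k$ eigenvalues $\mu+\sigma_i$ near $\lambda$, where $\mu$ is their mean. Put
\[
\chi(s)=\prod_{i=1}^k(s-\sigma_i)=s^k+a_2s^{k-2}+\dots+a_k .
\]
The coefficients are analytic in $\Delta$, and they are real if $\lambda$ is real. By the holomorphic functional calculus, $\sum_i\sigma_i^j=j\tr(N^{j-1}\Delta)+O(\|\Delta\|^2)$ for $j\ge2$. Newton's identities then give the standard expansion (compare \cite{Mai})
\begin{equation}\label{eq:aj}
a_j=-\tr(N^{j-1}\Delta)+O(\|\Delta\|^2),\qquad 2\le j\le k .
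\end{equation}

\begin{theorem}\label{th:class}
Let $A\notin\D$ be real and let $B=A+E$ be a local minimizer on $\D$ of the distance from $A$. Then $B$ has only one multiple eigenvalue $\lambda$ up to conjugation, and one of the following cases holds.
\[
\begin{array}{c|c|c|l|c}
\text{type}&\lambda&\text{block sizes}&\qquad E^T&\operatorname{rank}E\\ \hline
\mathrm I&\text{real}&2&cN,\quad c\in\R\setminus\{0\}&1\\
\mathrm{II}&\text{nonreal}&2&\Re(cN),\quad c\in\C\setminus\{0\}&2\\
\mathrm{III}&\text{real}&3&cN+c'N^2,\quad c>0,\ c'\in\R&2\\
\mathrm{IV}&\text{real}&2,\,1&cN,\quad c>0&1\\
\mathrm V&\text{real}&4&-cN^3,\quad c>0&1
\end{array}
\]
In particular $B$ is defective, so $w_\R(A)=\operatorname{dist}(A,\D)$ and the infimum is attained. Conversely, for every real pair $(B,E)$ of this description and all small $h>0$, $B$ is the unique point of $\D$ nearest to $B-hE$.
\end{theorem}

\begin{proof}
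Put $F=E^T\neq0$. Minimality means that $2\tr(F\Delta)\ge-\|\Delta\|^2$ for all small $\Delta$ with $B+\Delta\in\D$. Hence $\tr(F\dot B(0))=0$ along any smooth curve $B(t)$ in $\D$ with $B(0)=B$.

\emph{Step 1: reduction to one eigenvalue.} The curves $e^{tS}Be^{-tS}$ give $FB=BF$, as in the variational analysis of spectral functions \cite{BO}. Fix a multiple eigenvalue $\lambda$ and let $\Pi_0$ be the real spectral projector for the eigenvalues other than $\lambda,\bar\lambda$. The curves $B+t\Pi_0S\Pi_0$ give $F\Pi_0=\Pi_0F\Pi_0=0$. A further multiple eigenvalue would likewise give $F(I-\Pi_0)=0$, so there is none.

Let $\F=\R$ if $\lambda$ is real and $\F=\C$ otherwise. Write $\Pi=UW$ over $\F$, with $WU=I_k$ and $BU=U(\lambda I+J)$, where $J$ is nilpotent and in Jordan form. For $Z\in\F^{k\times k}$ let $\Delta(Z)=UZW$ if $\F=\R$, and $\Delta(Z)=2\Re(UZW)$ if $\F=\C$. Then $F=\Delta(F_0)$, where $F_0=WFU\ne0$ commutes with $J$. Also $(B+\Delta(Z))U=U(\lambda I+J+Z)$. Therefore
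\begin{equation}\label{eq:key}
\Re\tr(F_0Z)\ge-O(\|Z\|^2)
\end{equation}
for all small $Z$ such that $J+Z$ has a multiple eigenvalue. In particular, $\tr(F_0Z)=0$ if $J+tZ$ has a multiple eigenvalue for all $t\in\F$. The choice $Z=I$ gives $\tr F_0=0$.

\emph{Step 2: one Jordan block.} If $J=J_k$, then $F_0=\sum_{j=2}^kc_jJ^{j-1}$. For $k=2$ we obtain types I and II, so let $k\ge3$. With $Z=-\sum_{j\ge2}b_je_ke_{k+1-j}^T$, the matrix $J+Z$ is the companion matrix of $s^k+\sum_jb_js^{k-j}$. If this polynomial has a multiple root, \eqref{eq:key} reads
\[
\Re\sum_jc_jb_j\le O\Big(\sum_j|b_j|^2\Big).
\]
The polynomials $s^k+ts^{k-j}$ show that $c_j=0$ for $j\le k-2$. Next, $\sigma$ is a multiple root of
\begin{equation}\label{eq:test}
s^k+b\sigma^{k-2}s^2-(k+2b)\sigma^{k-1}s+(k-1+b)\sigma^k .
\end{equation}
Taking $b=0$ we get, as $\sigma\to0$ in $\F$,
\begin{equation}\label{eq:b0}
\Re\big(-kc_{k-1}\sigma^{k-1}+(k-1)c_k\sigma^k\big)\le O(|\sigma|^{2k-2}),
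\end{equation}
where $2k-2>k$. For $\F=\C$ this forces $c_{k-1}=c_k=0$, which is impossible. So $\F=\R$.

If $k=3$, \eqref{eq:b0} shows that $c_2\ge0$ and that $c_2=0$ implies $c_3=0$. This is type III. If $k\ge4$, every fixed real $b$ is allowed in \eqref{eq:test}, and
\[
-(k+2b)c_{k-1}\sigma^{k-1}+(k-1+b)c_k\sigma^k\le O(|\sigma|^{2k-4}).
\]
Since $2k-4>k-1$ and $b$ is arbitrary, $c_{k-1}=0$. For $k\ge5$ the same argument gives $c_k=0$. Hence $k=4$, and \eqref{eq:b0} gives $c_4<0$. This is type V.

\emph{Step 3: several Jordan blocks.} Now $J^{k-1}=0$, and
\[
\det(sI-J-tuv^T)=s^k-t\sum_{j=0}^{k-2}(v^TJ^ju)\,s^{k-1-j}
\]
is divisible by $s^2$ whenever $v^TJ^{k-2}u=0$. For such $u,v$ we get $v^TF_0u=0$. Thus $F_0u$ is a multiple of $J^{k-2}u$ for every $u$. For $k=2$ this makes $F_0$ scalar, contrary to $\tr F_0=0$ and $F_0\ne0$. So $k\ge3$ and $J^{k-2}\ne0$. We may therefore take $J=J_m\oplus J_1$ with $m=k-1\ge2$, and then $F_0=cJ^{m-1}=c\,e_1e_m^T$ with $c\neq0$.

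For $Z=t\,e_me_1^T+\alpha\, e_me_k^T+\beta\, e_ke_1^T$, the characteristic polynomial of $J+Z$ is $s^{m+1}-ts-\alpha\beta$. It has the multiple root $\sigma$ if $t=(m+1)\sigma^m$ and $\alpha\beta=-m\sigma^{m+1}$. Choosing $|\alpha|=|\beta|$, we obtain from \eqref{eq:key}
\[
\Re(c\sigma^m)\ge-O(|\sigma|^{m+1}).
\]
Hence $\F=\R$, $m$ is even and $c>0$. If $m\ge4$, perturb only the block $J_m$, using \eqref{eq:test} in degree $m$ with $b=0$. This gives $c\sigma^m\le O(|\sigma|^{2m-2})$, a contradiction. So $m=2$, which is type IV. The ranks follow from the expressions for $E^T$.

\emph{Step 4: the converse.} We claim that, for some $C$,
\begin{equation}\label{eq:prox}
\tr(F\Delta)\ge-C\|\Delta\|^2\qquad\text{whenever }B+\Delta\in\D .
\end{equation}
Only small $\Delta$ need be considered, and then $\chi$ has a multiple root. We apply \eqref{eq:aj}.

For types I and II, $a_2=0$, so $\tr(F\Delta)=O(\|\Delta\|^2)$. For types III and IV (with $c'=0$ in the latter), $4a_2^3+27a_3^2=0$. Thus $a_2\le0$ and $|a_3|\le|a_2|^{3/2}$, so $-ca_2-c'a_3\ge0$ for small $\Delta$. For type V, a real multiple root $\sigma$ gives $12a_4+a_2^2=(6\sigma^2+a_2)^2$, while a nonreal one makes $\chi$ the square of a real quadratic. In both cases $a_4\ge-a_2^2/12$. This proves \eqref{eq:prox}.

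It follows that $\|B+\Delta-(B-hE)\|^2\ge h^2\|E\|^2+(1-2hC)\|\Delta\|^2$ whenever $B+\Delta\in\D$, which gives the assertion for $2hC<1$.
\end{proof}

We call $A\notin\D$ \emph{regular} if its nearest point in $\D$ is unique and of type I, II or III.

\begin{corollary}\label{cor:gen}
Almost every real matrix is regular. For each of the types {\rm I} $(n\ge2)$, {\rm II} $(n\ge4)$ and {\rm III} $(n\ge3)$, there is a nonempty open set of matrices all of whose nearest points have that type.
\end{corollary}

\begin{proof}
The nearest point in a closed set is unique almost everywhere \cite[Corollary 1.6]{NP26}. Every pair of a given type can be written as
\begin{equation}\label{eq:par}
B=T(B_1\oplus B_2)T^{-1},\qquad E^T=T(F_1\oplus0)T^{-1}.
\end{equation}
Here $B_1$ is the real Jordan form belonging to $\lambda,\bar\lambda$, the matrix $F_1$ is the polynomial in $B_1$ prescribed by the table, and $B_2$ is real of order $m\geq0$. For types I--V, the scalars $\lambda,c,c'$ contribute $2,4,3,2,2$ real parameters, and the centralizer of $B_1$ has dimension $2,4,3,5,4$.

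The group of invertible matrices $S_1\oplus S_2$ with $S_1B_1=B_1S_1$ acts freely on the parameters by $(T,B_2)\mapsto(T(S_1\oplus S_2),S_2^{-1}B_2S_2)$, leaving $(B,E)$ unchanged. So the semialgebraic set of matrices $A=B-E$ has dimension at most $n^2$ for types I--III, at most $n^2-3$ for type IV, and at most $n^2-2$ for type V. This proves the first assertion.

By Theorem \ref{th:class} there is a matrix $A_0$ with a unique nearest point $B_0$ of the required type. As $A\to A_0$, all nearest points $B$ tend to $B_0$. For types I and II, continuity of the eigenvalues preserves the type. For type III it leaves the possibilities I, III and IV, and $\operatorname{rank}(B-A)\ge2$ excludes I and IV.
\end{proof}

\section{A formula for the distance}\label{sec:formula}

Consider the three families of real matrices
\[
K_{\rm I}=(\alpha),\qquad K_{\rm II}=\begin{pmatrix}\alpha&\beta\\-\beta&\alpha\end{pmatrix}\ (\beta>0),\qquad K_{\rm III}=\begin{pmatrix}\alpha&1\\0&\alpha\end{pmatrix}.
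\]
Let $K$ belong to one of them and have order $d$, and let $P,Q\in\R^{d\times d}$ be symmetric positive definite. Let $L(K,P,Q)$ be the symmetric matrix of order $2dn$ of the quadratic form
\begin{equation}\label{eq:L}
2\tr\big(V^T(AU-UK)\big)-\tr(VPV^T)-\tr(UQU^T),\qquad U,V\in\R^{n\times d}.
\end{equation}
Then $\Phi=\det L$ is a polynomial in $3$, $8$ or $7$ variables, respectively. We denote by $\mathcal V(A)$ the set of critical values of $\tr(PQ)$ on the three smooth hypersurfaces $\{\Phi=0,\ d\Phi\ne0\}$. This set is finite by the semialgebraic Sard theorem.

\begin{theorem}\label{th:formula}
For every real $A\notin\D$, each element of $\mathcal V(A)$ equals $\|YX^T\|^2$ for a null vector $(X,Y)$ of the corresponding matrix $L$ such that $A-YX^T\in\D$. For almost every real $A$,
\[
w_\R(A)^2=\min\mathcal V(A).
\]
\end{theorem}

\begin{proof}
If $\Phi=0$ and $d\Phi\ne0$, then $L$ has corank one. Whenever $L$ has corank one, with null vector $(X,Y)$, Jacobi's formula shows that $d\Phi$ is a nonzero multiple of
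\[
2\tr(Y^TX\,dK)+\tr(Y^TY\,dP)+\tr(X^TX\,dQ),
\]
which is not the zero form. We compare this with $\tr(Q\,dP)+\tr(P\,dQ)$ and recall that $P,Q$ are positive definite. The point is critical if and only if the null vector can be scaled so that
\begin{equation}\label{eq:crit}
P=X^TX,\qquad Q=Y^TY,\qquad \tr(Y^TX\,dK)=0\ \text{ along the family}.
\end{equation}
Given the first two conditions, $\tr(PQ)=\|YX^T\|^2$. Moreover, with $B=A-YX^T$, the null vector equations $AX-XK=YP$ and $A^TY-YK^T=XQ$ become
\begin{equation}\label{eq:inv}
BX=XK,\qquad Y^TB=KY^T .
\end{equation}
In particular $Y^TX$ commutes with $K$.

At a critical point $X$ and $Y$ have full column rank. In family III, \eqref{eq:inv} shows that $B$ is defective. In families I and II the matrices $dK$ fill the centralizer of $K$, which is closed under transposition, so $Y^TX=0$. An eigenvalue of $B$ then has orthogonal left and right eigenvectors, and $B\in\D$. This proves the first assertion. Hence every element of $\mathcal V(A)$ is at least $w_\R(A)^2$.

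Now let $A$ be regular, with nearest point $B=A+E$. The range of $E^T$ is $B$-invariant and has a basis $X$ with $BX=XK$, where $K$ is in the family of the same type. Write $E^T=-XY^T$. As $E^T$ commutes with $B$, \eqref{eq:inv} holds. As $E^T$ is nilpotent, so is $Y^TX$. Thus $Y^TX$ is traceless, and for types I and II it vanishes because it commutes with $K$. Defining $P,Q$ by \eqref{eq:crit}, we obtain $w_\R(A)^2\in\mathcal V(A)$, provided that $L$ has corank one.

A change of basis $X\mapsto XC$, $Y\mapsto YC^{-T}$, $K\mapsto C^{-1}KC$ changes \eqref{eq:L} by a congruence, so the corank depends only on $(B,E)$. We can choose $X,Y,K$ rational in the parameters of \eqref{eq:par}. Corank at least two is therefore an algebraic condition on those parameters, invariant under the group action. If it fails at one point for each type, the dimension count in Corollary \ref{cor:gen} shows that the matrices $A$ affected form a set of dimension less than $n^2$.

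To find such points, take $B=B_1\oplus B_2$, where $B_2$ has simple spectrum disjoint from that of $B_1$, and
\[
\begin{array}{lllll}
\mathrm I:&K=0,&B_1=J_2,&X_0=e_1,&Y_0=e_2;\\[1mm]
\mathrm{II}:&K=\left(\begin{smallmatrix}0&1\\-4&0\end{smallmatrix}\right),&B_1=\left(\begin{smallmatrix}K&I\\0&K\end{smallmatrix}\right),&X_0=(e_1,e_2),&Y_0=(e_3,e_4);\\[1mm]
\mathrm{III}:&K=J_2,&B_1=J_3,&X_0=(e_1,e_2),&Y_0=-(e_2,e_3).
\end{array}
\]
With $(X,Y)=\sqrt h\,(X_0,Y_0)$ and $A=B+YX^T$, the form \eqref{eq:L} is
\[
2\tr\big(V^T(BU-UK)\big)+h\big[2\tr(V^TY_0X_0^TU)-\|V\|^2-\|U\|^2\big].
\]
The kernel of the first term consists of the pairs $(X_0C,Y_0D^T)$ with $C,D$ commuting with $K$. On this kernel the bracket equals $-\|C-D^T\|^2$. This form has corank one, since in all three cases a matrix commuting with both $K$ and $K^T$ is scalar. Passing to the Schur complement, we see that $L$ has corank at most one for small $h>0$.
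\end{proof}

\begin{remark}
In family I, $\Phi=\pm\det\big((A-\alpha I)^T(A-\alpha I)-PQ\,I\big)$, the polynomial used in \cite{UKG}. By Corollary \ref{cor:gen}, neither of the other two families can be omitted when $n\ge4$.
\end{remark}

\section{The condition number near coalescence}\label{sec:rate}

The next result is the real counterpart of the square-root law in \cite[Proposition 7.3]{BGMN}. It concerns the global minimum \eqref{eq:r} and does not assume a smooth branch of minimizers.

\begin{theorem}\label{th:rate}
Let $A$ be regular, let $w=w_\R(A)$, and let $N,c$ be as in Theorem {\rm\ref{th:class}}. As $\eps\nearrow w$,
\[
r(\eps)\sim\frac{2}{\|N\|}\sqrt{\frac{w\,(w-\eps)}{|c|}}\quad\text{(types {\rm I, II})},\qquad
r(\eps)\sim\frac{w\,(w-\eps)}{c\,\|N^2\|}\quad\text{(type {\rm III})}.
\]
\end{theorem}

\begin{proof}
Let $B=A+E$ be the nearest point and put $h=w-\eps$. For $B'$ near $B$, let $\Pi'$ be the spectral projector of the cluster. The spectral projector of a simple eigenvalue $\mu+\sigma$ of the cluster is $\chi'(\sigma)^{-1}\Pi'\prod_{\sigma_i\ne\sigma}(B'-(\mu+\sigma_i)I)$, and its norm is $1/|y^Hx|$. Hence
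\begin{equation}\label{eq:yx}
|y^Hx|=(1+o(1))\,|\chi'(\sigma)|/\|N^{k-1}\|\qquad\text{as }B'\to B .
\end{equation}

For types I and II put $a=a_2$ and $\ell(a)=\Re(ca_2)$. For type III put $a=(a_2,a_3)$ and $\ell(a)=ca_2+c'a_3$. By \eqref{eq:aj}, the differential $da$ at $B$ satisfies $\tr(E^T\Delta)=-\ell(da(\Delta))$. It maps onto $\R$, $\C$ or $\R^2$, respectively, because $\Re N,\Im N$ are independent for type II and $N,N^2$ are independent for type III. So, near $B$, any small change of $a$ can be produced by a change of the matrix of the same order. We draw two consequences.

(a) If $\ell(a^0)>w$, choose $\Delta$ with $da(\Delta)=a^0$. For small $h$, the matrix $B+h\Delta$ is within distance $w-h$ of $A$ and has $a=ha^0+O(h^2)$.

In particular $r(w-h)\to0$. Let $B_h$ attain $r(w-h)$. Every limit point of $B_h$ lies in $\D$ and within distance $w$ of $A$, so $B_h\to B$. The other eigenvalues of $B$ being simple, we may assume that the minimizing eigenvalue $\mu+\sigma$ lies in the cluster.

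(b) The coefficients $a$ of $B_h$ satisfy $wh\le\ell(a)+o(|a|)$. Indeed, some $\Delta=O(|a|)$ gives a matrix $B_h+\Delta$ whose coefficients vanish, and which thus lies in $\D$. Then $da(\Delta)=-a+o(|a|)$, and
\[
w\le\|B_h+\Delta-A\|\le w-h+\tr(E^T\Delta)/w+o(|a|).
\]

For types I and II we have $|\chi'(\sigma)|=2|a_2|^{1/2}$. By (a), (b) and \eqref{eq:yx}, the matrix $B_h$ has $|a_2|\sim wh/|c|$, and the first formula follows.

For type III, apply (a) with $a^0=(t,0)$ and $t>w/c$. The cubic has a root of size $O(h)$ at which its derivative is $th+O(h^2)$. This gives the upper bound, and shows that $\chi'(\sigma)=O(h)$ for $B_h$.

Let $\rho\to0$ be the largest modulus of a root of the cubic $\chi$ of $B_h$. We claim that $\rho^2=O(h)$. Otherwise, along a subsequence, $h/\rho^2\to0$ and $\rho^{-3}\chi(\rho s)$ converges to $(s-u)^2(s+2u)$, where $u=\lim\sigma/\rho$ is real and nonzero. Then $\chi'$ has a real zero $\xi$ with $\xi/\rho\to u$. From $\chi'(\sigma)=3(\sigma-\xi)(\sigma+\xi)$ we get $\sigma-\xi=O(h/\rho)$, and so
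\[
\chi(\xi)=-(\sigma-\xi)^2(\sigma+2\xi)=O(h^2/\rho)=o(h).
\]
Subtracting $\chi(\xi)$ from $a_3$ produces a point of $\D$ at distance $o(h)$ from $B_h$. This contradicts $\operatorname{dist}(B_h,\D)\ge h$ and proves the claim.

Hence $a_2=O(h)$ and $a_3=O(h^{3/2})$, and (b) gives $a_2\ge(1-o(1))wh/c>0$. The cubic then has one real root $s_0$, where $\chi'(s_0)=3s_0^2+a_2$. At the other two roots, $|\chi'|^2=(4a_2+3s_0^2)(a_2+3s_0^2)$. In all cases $|\chi'(\sigma)|\ge a_2$, and \eqref{eq:yx} gives the lower bound.
\end{proof}

By Corollary \ref{cor:gen}, the square-root model behind the outer iteration of \cite{BGMN} therefore fails on a set of positive measure for every $n\ge3$.

\section{Computing the distance globally}\label{sec:alg}

We count bit operations and denote by $\tau$ the length of the input. Points with real algebraic coordinates are given by real univariate representations, that is, as rational functions of a specified real root of an integer polynomial. Real algebraic numbers can be compared, and approximated to any number of digits, in polynomial time \cite{BPR}. We use the following extension of a result of Barvinok \cite{Bar}.

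\begin{theorem}[{Grigoriev and Pasechnik \cite[Theorem 1.2]{GP}}]\label{th:GP}
Let the components of $\mathcal Q\colon\R^m\to\R^k$ be integer polynomials of degree at most two, and let $p$ be an integer polynomial of degree at most $d$ in $k$ variables. One can compute real univariate representations, of degree $(dm)^{O(k)}$, of a finite set meeting every connected component of $\{\xi:p(\mathcal Q(\xi))=0\}$. This takes $(dm)^{O(k)}$ arithmetic operations on integers whose bit size is at most $(dm)^{O(k)}$ times that of the data.
\end{theorem}

Rational coefficients are handled by clearing denominators. The next theorem needs no regularity assumption.

\begin{theorem}\label{th:alg}
Let $A\in\mathbb Q^{n\times n}$ have distinct eigenvalues.
\begin{enumerate}
\item[1)] The number $w_\R(A)$ and a nearest real defective matrix can be computed exactly, by a deterministic algorithm, in time $\tau^{O(1)}$.
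\item[2)] For rational $\eps,\delta\ge0$ one can decide in time $\tau^{O(1)}$ whether $r(\eps)\le\delta$, and if so find a perturbation that shows it. Both $r(\eps)$ and the $\delta$-distance to defectivity $\min\{\eps\ge0:r(\eps)\le\delta\}$ can be computed with error $2^{-b}$ in time $(\tau+b)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We use a partial Schur form; complete Schur forms serve a similar purpose in \cite{NP21}. Consider the two polynomial families
\[
K(\theta)=\begin{pmatrix}\theta_0&\theta_1\\0&\theta_0\end{pmatrix},\qquad
K(\theta)=\begin{pmatrix}\theta_0&\theta_1&\theta_4&\theta_5\\ \theta_2\theta_3&\theta_0&\theta_6&\theta_7\\0&0&\theta_0&\theta_2\\0&0&\theta_1\theta_3&\theta_0\end{pmatrix},
\]
the second one only if $n\ge4$. All these matrices have a multiple eigenvalue. Conversely, every $B\in\D$ satisfies $BX=XK(\theta)$ for one of the families and some real $X$ with $X^TX=I$. For a real multiple eigenvalue this is clear. For a nonreal one, take a real Schur form whose two leading blocks carry this eigenvalue and have constant diagonal. The products of the off-diagonal entries of the two blocks are equal and nonzero, so the blocks have the displayed form.

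Put $R=AX-XK(\theta)$. The solution of $(A+E)X=XK(\theta)$ of least norm is $E=-RX^T$, and $\|E\|=\|R\|$. By Theorem \ref{th:class}, $w_\R(A)^2$ is therefore the minimum of $f(X,\theta)=\|R\|^2$ over the two manifolds $\{(X,\theta):X^TX=I\}$, and it is attained. With $G=A^TR-RK^T$, the critical points of $f$ are the zeros of
\begin{equation}\label{eq:sos}
\|X^TX-I\|^2+\|\nabla_\theta f\|^2+\big\|G-\tfrac12X(X^TG+G^TX)\big\|^2 .
\end{equation}

Let $\mathcal Q(X,\theta)$ list the entries of $\theta$ and all inner products among the columns of $X$, $AX$, $A^TX$ and $A^TAX$. There are at most $16$ such columns, so $\mathcal Q$ has at most $144$ components, each of degree at most two. The columns of $R$ and $G$ are combinations of these columns with coefficients polynomial in $\theta$. Hence \eqref{eq:sos} equals $p(\mathcal Q(X,\theta))$ for a polynomial $p$ that depends on neither $A$ nor $n$.

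Theorem \ref{th:GP} now yields, in polynomial time, a point in each connected component of the critical set. By the semialgebraic Sard theorem $f$ is constant on each component. So a sample point with the least value of $f$ is a global minimizer. The matrix $A-RX^T$ at that point is a nearest point of $\D$, and it is defective by Theorem \ref{th:class}.

2) We have $r(\eps)\le\delta$ if and only if there are $z\in\C$, unit vectors $x,y\in\C^n$ and a real $E$ with
\begin{equation}\label{eq:feas}
(A+E)x=zx,\quad (A+E)^Hy=\bar zy,\quad\|E\|^2\le\eps^2,\quad|y^Hx|^2\le\delta^2 .
\end{equation}
For fixed $z,x,y$ the two equations form a real linear system for $E$. If it is solvable, its solution of least norm lies in the range of the adjoint of $E\mapsto(Ex,E^Hy)$. We may therefore substitute
\[
E=\Re(ux^H+yv^H),\qquad u,v\in\C^n .
\]

Turn the two inequalities into equations by adding the squares of two slack variables. Let $\mathcal Q$ list these variables, $\Re z$, $\Im z$, and all inner products among the twelve real and imaginary parts of $x,y,u,v,Ax,A^Hy$. The squared residuals of the two vector equations, and the quantities $\|E\|^2$, $|y^Hx|^2$, $\|x\|^2$, $\|y\|^2$, are fixed polynomials in $\mathcal Q$. Summing squares, we write all the conditions as one equation $p(\mathcal Q)=0$, and Theorem \ref{th:GP} applies. The last assertion follows by bisection, since $r$ is nonincreasing, $0\le r\le1$ and $r(\|A\|)=0$.
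\end{proof}

\section{Illustrative examples}\label{sec:ex}

\subsection*{Example 1: a triple eigenvalue}
Let $A=J_3-\eta J_3^T$ with $\eta>0$ small. By Theorem \ref{th:class} its unique nearest real defective matrix is $J_3$, so $w_\R(A)=\sqrt2\,\eta$. Theorem \ref{th:rate} gives $r(\eps)\sim\sqrt2\,(w_\R(A)-\eps)$. By the proof of Corollary \ref{cor:gen}, the nearest matrices keep a triple eigenvalue under all small real changes of $A$.

\subsection*{Example 2: coalescence without defectivity}
Let $c_\R(A)$ be the supremum of the levels $\eps$ at which $\Lambda_\eps^\R(A)$ has $n$ components. First-order estimates of such levels are used in \cite[Section 8]{BGMN} and \cite{NR} to predict which eigenvalues will merge. In contrast with the complex case, the level itself can be far below the distance.

\begin{proposition}
The ratio $w_\R(A)/c_\R(A)$ is unbounded on the real $4\times4$ matrices with distinct eigenvalues.
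\end{proposition}

\begin{proof}
Fix $0<d<1/2$ and put
\[
\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad G(F)=\begin{pmatrix}0&I\\-I-F&-d\Omega\end{pmatrix},\quad A=\begin{pmatrix}0&tI\\-I/t&-d\Omega\end{pmatrix}.
\]
Let $F\in\R^{2\times2}$ with $\|F\|\le1/2$. Write $F=aI+b\Omega+S$, where $S$ is symmetric with eigenvalues $\pm s$, $s\ge0$. Then $|a|+s\le1/2$, and the characteristic polynomial of $G(F)$ is
\[
(z^2+1+a)^2+(dz+b)^2-s^2 .
\]
It is positive on $\R$ and has no cubic term. If it had a multiple root, it would thus equal $(z^2+\nu)^2$. This requires $b=0$, $\nu=1+a+d^2/2$ and $\nu^2=(1+a)^2-s^2$, which is impossible. So these matrices $G(F)$ form a compact set disjoint from $\D$.

If $E$ is real and $\|E\|\le1/(2t)$, conjugation by $\diag(tI,I)$ turns $A+E$ into $G(-tE_{21})+O(1/t)$. Hence $w_\R(A)\ge1/(2t)$ for large $t$.

On the other hand, $G(aI)$ has the eigenvalues $\iu\omega_\pm(a)$, where $\omega_\pm(a)=\sqrt{1+a+d^2/4}\pm d/2$. Since $\omega_+(-d)=\omega_-(d)=1$, both eigenvalues $\iu\omega_\pm(0)$ of $A$ are joined to $\iu$ inside $\Lambda^\R_\eps(A)$ when $\eps\ge\sqrt2\,d/t$. Every component contains an eigenvalue of $A$, so $c_\R(A)\le\sqrt2\,d/t$. The ratio is at least $1/(2\sqrt2\,d)$, and $d$ is arbitrarily small.
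\end{proof}

\section{Extension to sparsity patterns}\label{sec:pat}

Let $\K=\R$ or $\C$, and let $\St\subset\K^{n\times n}$ consist of the matrices that vanish outside a given pattern. We say that the pattern has \emph{$q$ classes} if the indices are partitioned into $q$ classes such that whether $(i,j)$ is allowed depends only on the classes of $i$ and $j$. The full pattern has one class. The data $A\in\K^{n\times n}$, $\eps$ and $\delta$ have rational real and imaginary parts. We consider the question
\begin{equation}\label{eq:dec}
\text{is $A+E$ defective for some $E\in\St$ with $\|E\|\le\eps$?}
\end{equation}

\begin{theorem}
For patterns with $q$ classes, \eqref{eq:dec} can be decided in time $\tau^{O(q)}$. So can the inequality $r(\eps)\le\delta$, with $E$ restricted to $\St$ in \eqref{eq:r}.
\end{theorem}

\begin{proof}
Let $\Pi_j$ be the coordinate projector of class $j$. The orthogonal projection $\mathcal P(M)$ of $M\in\C^{n\times n}$ onto $\St$ is the sum of $\Pi_iM\Pi_j$ over the allowed pairs of classes, or the real part of this sum if $\K=\R$. As before, in \eqref{eq:feas} we may take $E=\mathcal P(ux^H+yv^H)$.

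Similarly, $A+E$ is defective if and only if $(A+E)X=X(zI+J_2)$ for some $z\in\C$ and some $X\in\C^{n\times2}$ whose first column is a unit vector. Here we may take $E=\mathcal P(UX^H)$ with $U\in\C^{n\times2}$, and we use the twelve real and imaginary parts of the columns of $X,U,AX$.

In both problems $E$ is a combination, with constant coefficients, of matrices $\Pi_ifg^T\Pi_j$, where $f,g$ are among the twelve vectors. The proof of Theorem \ref{th:alg}, part 2), thus applies with the $O(q)$ forms $f^T\Pi_jg$ in place of the inner products. The degree of $p$ remains bounded.
\end{proof}

For the lower bound we start from $k\ge2$ lists $(a_{ji})_i$, $1\le j\le k$, of integers of modulus at most $W\ge2$. We call the lists \emph{solvable} if one can pick one entry from each so that the sum is zero. The use of this problem for such bounds follows \cite{PW}. All constants implied below are absolute.

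\begin{lemma}\label{lem:sub}
One can construct in polynomial time a subspace $V\subset(\K^d)^p$, with $2\le p\le4k+1$, and a number $\zeta=(kW)^{-O(1)}$ with the following properties. If the lists are solvable, $V$ contains a vector whose $p$ blocks all have norm $p^{-1/2}$. If they are not, $V$ contains no vector whose blocks all have norms within $\zeta$ of $p^{-1/2}$.
\end{lemma}

\begin{proof}
Let $T=\{0,1,-1\}$, with $\iu$ added if $\K=\C$. We parametrize $V$ by $x_0,s_j,x_{ji}\in\K$ subject to $\sum_js_j=0$. The first block lists the numbers $s_j+tx_0$ for all $j$ and $t\in T$. For each pair $(j,t)$ there is a further block, obtained from the first by replacing $s_j+tx_0$ with the list $((a_{ji}+t)x_{ji})_i$. Blocks are padded with zeros to a common length. The squared norm of block $(j,t)$ exceeds that of the first block by
\[
H_j(t)=\sum_i|a_{ji}+t|^2|x_{ji}|^2-|s_j+tx_0|^2 .
\]
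Given a solution $(i_j)$, take $x_0=1$, $s_j=a_{ji_j}$, $x_{ji}=\delta_{ii_j}$, and normalize.

Conversely, let all block norms be within $\zeta=(kW)^{-c_0}$ of $p^{-1/2}$, where $c_0$ is a large constant. Then $H_j=O(\zeta)$ on $T$. As a function on $\K$, $H_j$ is a real combination of $1$, $\Re t$, $|t|^2$ and, if $\K=\C$, $\Im t$. By interpolation its coefficients are $O(\zeta)$. In particular,
\[
\sum_i|x_{ji}|^2=|x_0|^2+O(\zeta),\qquad |s_j|^2\le W^2\big(|x_0|^2+O(\zeta)\big).
\]
The first block has squared norm at least $1/(4p)$, so $|x_0|^{-1}=O(kW)$ and $s_j/x_0=O(W)$. Evaluating $H_j$ at $t=-s_j/x_0$ gives
\[
\min_i|a_{ji}-s_j/x_0|^2=O(\zeta k^2W^4)<k^{-2}.
\]
The minimizing entries have a sum of modulus less than one, hence zero.
\end{proof}

Let $\Pi$ be the orthogonal projector onto $V^\perp$, and set
\[
\kappa=(2p)^{-p},\qquad C=9p^3\kappa^{-2},\qquad \eta=1/(2C^2),\qquad M=I-\eta\Pi .
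\]
We call a matrix $\Delta$ of the same order \emph{cyclic} if its only nonzero $d\times d$ blocks are in the positions $(b+1,b)$, with $b$ taken modulo $p$.

\begin{lemma}\label{lem:cyc}
If the lists are solvable, $I-M\Delta$ is singular for some cyclic $\Delta$ with $\|\Delta\|^2=p$. If they are not, $\sigma_{\min}(I-M\Delta)\ge g$ for all cyclic $\Delta$ with $\|\Delta\|^2\le p+g$. Here $g=p^{-c_1p}\zeta^2\le\eta$, for a large absolute integer constant $c_1$.
\end{lemma}

\begin{proof}
If $v\in V$ has blocks $v_b$ of norm $p^{-1/2}$, the cyclic matrix with blocks $p\,v_{b+1}v_b^H$ has squared norm $p$ and satisfies $M\Delta v=v$.

Conversely, let $\|\Delta\|^2\le p+g$, $\|y\|=1$, $x=\Delta y$ and $\|y-Mx\|\le g$. We show that the lists are solvable. Put $\alpha_b=\|x_b\|$, $\beta_b=\|y_b\|$, $e=\|\Pi x\|$ and $\theta=\eta e+g$. Since $(1-\eta)^2\|x\|^2\le\|Mx\|^2\le\|x\|^2-\eta e^2$, we have
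\[
\|x\|\le2,\qquad|\alpha_b-\beta_b|\le\theta\le3\eta\le\kappa,\qquad\sum_b(\alpha_b^2-\beta_b^2)\ge\eta e^2-2g .
\]
Some $\beta_b$ is at least $1/p$, and $\beta_b\ge\alpha_{b+1}/p\ge(\beta_{b+1}-\kappa)/p$ for all $b$. Going backwards around the cycle gives $\beta_b\ge2\kappa$, and hence $\alpha_b\ge\kappa$, for all $b$.

Put $t_b=\alpha_{b+1}/\beta_b$ and $D^2=\sum_b(t_b-1)^2$. Then $|\beta_{b+1}-\beta_b|\le D+\theta$. As $\sum_b\beta_b^2=1$, it follows that
\begin{equation}\label{eq:bal}
|\alpha_b-p^{-1/2}|\le p(D+\theta),\qquad|\alpha_b^{-2}-p|\le3p^2\kappa^{-2}(D+\theta).
\end{equation}
We now use $\sum_bt_b^2\le\|\Delta\|^2\le p+g$, together with $t^2-1\ge(t-1)^2+\log t^2$ and $\log u\ge1-1/u$:
\[
g\ge D^2+\sum_b\log\frac{\alpha_b^2}{\beta_b^2}\ge D^2+\sum_b\frac{\alpha_b^2-\beta_b^2}{\alpha_b^2}\ge D^2+p(\eta e^2-2g)-C\theta(D+\theta).
\]
By the choice of $\eta$,
\[
C\theta(D+\theta)\le D^2/2+C^2\theta^2\le D^2/2+\eta e^2+g .
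\]
Hence $D^2/2+\eta e^2\le3pg$. By \eqref{eq:bal}, the blocks of $x-\Pi x\in V$ have norms within $e+p(D+\theta)\le p^{O(p)}\sqrt g\le\zeta$ of $p^{-1/2}$. Lemma \ref{lem:sub} completes the proof.
\end{proof}

Recall that the exponential time hypothesis asserts that, for some $\gamma>0$, 3-SAT in $m$ variables cannot be decided in time $O(2^{\gamma m})$.

\begin{theorem}
For both $\K=\R$ and $\K=\C$, problem \eqref{eq:dec} is NP-hard. Under the exponential time hypothesis there is $c>0$ such that, for every sufficiently large fixed $q$, no algorithm decides \eqref{eq:dec} in time $O(\tau^{cq})$ for patterns with at most $q$ classes. Both statements hold for matrices $A\in\St$ with distinct eigenvalues.
\end{theorem}

\begin{proof}
Let $\nu=pd$, let $R=(p/g)^{c_2\nu}$ for a large integer constant $c_2$, and split $\Lambda=\diag(R^{2\nu},\dots,R^2,R)$ into halves $\Lambda_1,\Lambda_2$. Define matrices of order $2\nu+1$ by
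\[
A=\begin{pmatrix}\Lambda_1&\Lambda_1M\Lambda_2&0\\0&\Lambda_2&0\\0&0&0\end{pmatrix},\qquad
\St=\left\{\begin{pmatrix}*&*&0\\ \Delta&*&0\\ {*}&*&0\end{pmatrix}:\Delta\text{ cyclic}\right\}.
\]
Then $A\in\St$ has distinct eigenvalues, and the pattern has $2p+1\le8k+3$ classes. Choose a rational $\eps$ with $p<\eps^2\le p+g$. The construction takes time polynomial in the size of the lists, with an exponent independent of $k$. We claim that \eqref{eq:dec} holds if and only if the lists are solvable. Let $B$ be the leading block of order $2\nu$ of $A+E$.

Suppose the lists are solvable. The matrix $\Delta$ of Lemma \ref{lem:cyc} makes $B$ singular, say $Bv=0$ with $v\ne0$. Put a small nonzero multiple of $v^H$ in the last row of $E$. Then $A+E$ maps $(v,0)$ to a nonzero multiple of its null vector $(0,1)$. So it is defective, and $\|E\|\le\eps$.

Suppose they are not solvable, and let $E\in\St$ with $\|E\|\le\eps$. Then $B=\diag(\Lambda_1,I)\,T\diag(I,\Lambda_2)$ is similar to $\Lambda T$, where
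\[
\|T-T_0\|\le p/R,\qquad T_0=\begin{pmatrix}I&M\\ \Delta&I\end{pmatrix}.
\]
Each leading principal minor of $T_0$ equals $\det(I-M\Delta')$, where $\Delta'$ is obtained by setting some rows of $\Delta$ to zero. By Lemma \ref{lem:cyc} it has modulus at least $g^\nu$. The spectral norms of $T$ and $T_0$ are at most $2p$. Hence all minors of $T$ are bounded by $(2p)^{2\nu}$, and its leading principal minors $d_j$ satisfy $|d_j|\ge g^\nu/2$.

Up to sign, the coefficient of $z^{2\nu-j}$ in the characteristic polynomial of $\Lambda T$ is the sum of its principal minors of order $j$, namely
\[
f_j=\Lambda_{11}\cdots\Lambda_{jj}\big(d_j+O((4p)^{2\nu}/R)\big),\qquad f_0=1 .
\]
For large $c_2$, all $f_j$ are nonzero and $|f_j|^2>9|f_{j-1}f_{j+1}|$. On the circle $|z|^2=|f_{j+1}/f_{j-1}|$, the terms of the polynomial then decrease by a factor of more than $3$ at each step away from the $j$th. So the $j$th term dominates the sum of the others. By Rouch\'e's theorem this circle encloses exactly $2\nu-j$ roots, for $1\le j<2\nu$. Thus $B$ has distinct nonzero eigenvalues, and $A+E$ has simple spectrum. This proves the claim.

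Finally, take a Subset Sum instance with $m$ numbers. Split the numbers into $k$ groups of nearly equal size, list the subset sums of each group, and subtract the target from the first list. The choice $k=m$ proves NP-hardness.

By the sparsification lemma \cite{IPZ} and the standard reduction from 3-SAT, the exponential time hypothesis implies that Subset Sum with $m$ numbers of $O(m)$ bits cannot be decided in time $O(2^{\gamma' m})$, for some $\gamma'>0$. With $k=\lfloor(q-3)/8\rfloor$, our reduction has running time and output length $2^{O(m/q)}m^{O(1)}$. An $O(\tau^{cq})$ algorithm would decide Subset Sum in time $2^{O(c+1/q)m}m^{O(q)}$. This is impossible for small $c$ and large fixed $q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} R. Alam and S. Bora, On sensitivity of eigenvalues and eigendecompositions of matrices, Linear Algebra Appl. 396 (2005), 273--301.

\bibitem{ABBO} R. Alam, S. Bora, R. Byers and M. L. Overton, Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components, Linear Algebra Appl. 435 (2011), 494--513.

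\bibitem{Bar} A. Barvinok, Feasibility testing for systems of real quadratic equations, Discrete Comput. Geom. 10 (1993), 1--13.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

\bibitem{BO} J. V. Burke and M. L. Overton, Variational analysis of non-Lipschitz spectral functions, Math. Program. 90 (2001), 317--351.

\bibitem{BGMN} P. Butt\`a, N. Guglielmi, M. Manetta and S. Noschese, Differential equations for real-structured (and unstructured) defectivity measures, arXiv:1404.3592.

\bibitem{GP} D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity 14 (2005), 20--52.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001), 512--530.

\bibitem{LSS} H. Lalhriatpuia, T. Saha and P. Sharma, Nearest structured matrix having an eigenvalue with prescribed lower bounds of algebraic and geometric multiplicities, arXiv:2609.08351.

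\bibitem{LE} R. A. Lippert and A. Edelman, The computation and sensitivity of double eigenvalues, in Advances in Computational Mathematics (Guangzhou, 1997), Dekker, 1999.

\bibitem{Mai} A. A. Mailybaev, Computation of multiple eigenvalues and generalized eigenvectors for matrices dependent on parameters, Numer. Linear Algebra Appl. 13 (2006), 419--436.

\bibitem{Mal} A. N. Malyshev, A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues, Numer. Math. 83 (1999), 443--454.

\bibitem{NNP} V. Noferini, L. Nyman and F. Poloni, Nearest matrix with multiple eigenvalues by Riemannian optimization, preprint, 2025.

\bibitem{NP21} V. Noferini and F. Poloni, Nearest $\Omega$-stable matrix via Riemannian optimization, Numer. Math. 148 (2021), 817--851.

\bibitem{NP26} V. Noferini and F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.

\bibitem{NR} S. Noschese and L. Reichel, Approximated structured pseudospectra, arXiv:1611.04415.

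\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams, On the possibility of faster SAT algorithms, Proc. SODA 2010, 1065--1075.

\bibitem{UKG} A. Yu. Uteshev, E. A. Kalinina and M. V. Goncharova, Distance evaluation to the set of defective matrices, arXiv:2303.07235.

\bibitem{Wil} J. H. Wilkinson, The Algebraic Eigenvalue Problem, Oxford University Press, 1965.

\end{thebibliography}

\end{document}
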